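\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Fast Balancing without a Decorrelation Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bauer's mean square oracle inequality for Tikhonov regularization with fast
balancing rests on an unproved assumption about the law of the stopping index.

We determine exactly for which operators the inequality holds without it. If
the singular values have bounded successive ratios, an explicit threshold
suffices for every look-ahead, and this threshold is optimal up to an absolute
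factor. For mildly ill-posed problems we also characterize the admissible
solutions. Finally, a variant based on second differences satisfies the
inequality, without logarithmic loss, for every Hilbert--Schmidt operator and
all self-similar solutions.
\end{abstract}

\section{Introduction}

We study the equation $Ax=y$ for an injective Hilbert--Schmidt operator $A$
between infinite dimensional separable real Hilbert spaces. Let
$(\sigma_j,u_j,v_j)_{j\ge1}$ be its singular system, with $\sigma_j$
non-increasing, and put $\lambda_j=\sigma_j^2$ and
$\theta_j=\langle x,u_j\rangle$. The data $y^\delta$ are perturbed by white
noise of level $\delta>0$, so that
\[
 \eta_j:=\langle y^\delta,v_j\rangle=\sigma_j\theta_j+\delta\zeta_j,
 \qquad \zeta_j\sim\mathcal N(0,1)\ \text{independent}.
\]
Given $q_0>0$ and $0<q<1$, the Tikhonov solutions are
\[
 x_n^\delta=(A^*A+\alpha_n)^{-1}A^*y^\delta,\qquad \alpha_n=q_0q^n,
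 \qquad n=0,1,\dots,
\]
and $x_n=\E x_n^\delta$. We say that a data-driven index $\hat n$ satisfies the
\emph{oracle inequality} if there is a constant $C$ such that
\begin{equation}\label{oracle}
 \E\|x_{\hat n}^\delta-x\|^2\le C\,R(\delta)\quad\text{for all }\delta>0,
 \qquad R(\delta):=\min_{n\ge0}\E\|x_n^\delta-x\|^2 .
\end{equation}

Fast balancing is a sequential form of Lepskij's principle \cite{L}. It stops as
soon as $x_n^\delta$ agrees with its $k$ successors up to a multiple $4\tau$ of
the propagated noise. The rule is due to Bauer \cite{B1}, with a deterministic
precursor in \cite{RH}. The main stochastic theorem of \cite{B1} gives an
inequality of the form \eqref{oracle} for $k=1$, self-similar $x$ and an
unspecified large $\tau$. It assumes that the probability of stopping $L$ steps
after the optimal index is at most $(C_3e^{-\tau^2/4})^L$. Without this
\emph{decorrelation assumption}, \cite{B1} needs a $\delta$-dependent threshold
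and an upper bound on $n$, and loses a factor $\log(1/\delta)$.

For spectral cut-off the successive tests are independent, and \eqref{oracle}
is proved in \cite{B2} for polynomially decaying singular values, on average
over a Gaussian solution. For a fixed solution and a general operator, the
closest result we know is that of Jin and Math\'e \cite[Theorem 2.1]{JM}. For
self-similar $x$, their sequential Raus--Gfrerer rule has root mean square error
at most a multiple of
\begin{equation}\label{JMbound}
 \inf_{0<\alpha\le q_0}\Big\{\|\alpha(A^*A+\alpha)^{-1}x\|+
 \delta\big(1+\sqrt{|\log\delta|}\big)
 \Big(\sum_j\frac{\lambda_j}{\alpha(\lambda_j+\alpha)}\Big)^{1/2}\Big\}.
\end{equation}
Residual based stopping \cite{BHR} is oracle optimal in a range that depends on
the discretization dimension. The recent neighbour comparison rule \cite{WCW}
for kernel regression loses logarithmic factors. Rules that inspect the whole
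path, such as those of \cite{G,LW}, need no self-similarity. Their logarithmic
terms are harmless for mildly ill-posed problems, but for severely ill-posed
problems some loss is unavoidable over full smoothness classes \cite{T}.

We prove the following. The solutions considered include those of \cite{B1} and
\cite{JM}, as well as solutions of logarithmic smoothness.
\begin{itemize}
\item If $\inf_j\sigma_{j+1}/\sigma_j>0$, fast balancing satisfies
\eqref{oracle} for all $q$, all $k$ and all
\begin{equation}\label{tau0}
 \tau\ge\tau_0:=(1-q^k)\sqrt{1+k\log(1/q)}
\end{equation}
(Theorem \ref{thm:main}). In particular $\tau=1$, the value reported in
\cite{B1} to work in practice, is valid whenever $q^k\ge1/3$. The bound $\tau_0$
cannot be replaced by $\tau_0/200$ (Theorem \ref{thm:tau}).
\item For self-similar solutions, some threshold yields \eqref{oracle} if and
only if
\begin{equation}\label{Gamma}
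 \Gamma(A):=\sup_{J\ge1}\frac{\lambda_{J+1}}{\sum_{j>J}\lambda_j}\,
 \log\frac{1}{\lambda_{J+1}\sum_{j\le J}\lambda_j^{-1}}<\infty
\end{equation}
(Theorem \ref{thm:op}). This fails for the one-dimensional backward heat equation.
\item For mildly ill-posed problems we find the best constant in \eqref{oracle}
for every $x$, up to factors independent of $x$ (Theorem \ref{thm:sol}).
\item With a second difference in place of the first, the decorrelation
estimate becomes a theorem and \eqref{oracle} holds for \emph{every} operator
(Theorem \ref{thm:second}). For Tikhonov regularization this removes the
logarithm from \eqref{JMbound} and replaces the sum there by the smaller exact
variance.
\end{itemize}
As in \cite{BR,B1}, we treat early and late stopping separately and use
H\"older's inequality. The new step is to add up all failed tests, with suitable
weights, into a single Gaussian quadratic form whose largest coefficient is
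bounded independently of the operator.

Section \ref{sec:pre} collects the tools and the conditions on $x$. Section
\ref{sec:fb} defines the rules and bounds the effect of stopping early. Section
\ref{sec:stoch} proves the oracle inequality, section \ref{sec:sharp} examines
which hypotheses are necessary, and section \ref{sec:second} treats the second
order rule.

\section{Prerequisites}\label{sec:pre}

Write $B_n=\|x-x_n\|$ and $e_n=x_n^\delta-x_n$, and put
$r_{j,n}=\alpha_n/(\lambda_j+\alpha_n)$ and $g_{j,n}=1-r_{j,n}$. Then
$B_n^2=\sum_jr_{j,n}^2\theta_j^2$.

\begin{definition}[Noise Behavior]
Let $\rho(n)^2=\E\|e_n\|^2=\delta^2V_n$, where
$V_n=\sum_j\lambda_j(\lambda_j+\alpha_n)^{-2}$. Further let
\[
 N_n=\alpha_nV_n=\sum_jr_{j,n}g_{j,n},\qquad
 U_n=\alpha_n^2V_n=\sum_j\lambda_jr_{j,n}^2,\qquad N_*=\inf_{n\ge0}N_n .
\]
The share of the $j$th coordinate in the variance is
\[
 p_{j,n}=\frac{\lambda_j}{(\lambda_j+\alpha_n)^2V_n}
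 =\frac{r_{j,n}g_{j,n}}{N_n}=\frac{\lambda_jr_{j,n}^2}{U_n},
 \qquad \sum_jp_{j,n}=1 .
\]
\end{definition}

The number $N_n$ is a smoothed count of the eigenvalues near $\alpha_n$. If
some $\lambda_j$ lies in $[c\alpha_n,\alpha_n]$, then $N_n\ge c/4$. Hence
$N_*>0$ whenever $\inf_j\sigma_{j+1}/\sigma_j>0$.

Termwise comparison shows that $B_n\downarrow0$, that $\|x_m-x_n\|\le B_n$ for
$m>n$, and that $\|e_n\|$ is non-decreasing for every realization of the noise.
It also gives $V_n\uparrow\infty$ and
\begin{equation}\label{mono}
 V_{n+1}\le q^{-2}V_n,\qquad q^2U_n\le U_{n+1}<U_n,\qquad N_{n+1}\ge qN_n .
\end{equation}
We regard $R(\delta)=\min_n(B_n^2+\delta^2V_n)$ as a function of $\delta$. By
monotonicity, for all $n\ge0$ and $t>0$,
\begin{equation}\label{Rprop}
 R(\delta)\ge\min\{B_n^2,\delta^2V_n\},\qquad
 R(t\delta)\le\max\{1,t^2\}R(\delta).
\end{equation}

\begin{lemma}\label{lem:bar}
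Let $\bar n$ be the first index with $B_{\bar n}\le\tau_0\,\rho(\bar n)/8$. Then
$\rho(\bar n)^2\le C R(\delta)$ with $C=C(q,k)$.
\end{lemma}
\begin{proof}
If $\bar n=0$, then $\rho(\bar n)^2\le R(\delta)$. Otherwise \eqref{Rprop} at
$\bar n-1$ and \eqref{mono} give
$R(\delta)\ge\min\{1,\tau_0^2/64\}\,q^2\rho(\bar n)^2$.
\end{proof}

We need three Gaussian estimates. If $c_j\ge0$, $\sum_jc_j\le S$ and
$\sup_jc_j\le W$, then
\begin{equation}\label{conc}
 \PP\Big\{\Big(\sum_jc_j\zeta_j^2\Big)^{1/2}\ge\sqrt S+t\Big\}
 \le e^{-t^2/(2W)},\qquad t\ge0 .
\end{equation}
This is the concentration inequality \cite[Theorem 5.6]{BLM} for a
$\sqrt W$-Lipschitz function with mean at most $\sqrt S$. Together with
H\"older's inequality it gives, for $p>1$ and every event $F$,
\begin{equation}\label{hoelder}
 \E\big[\|e_n\|^2\mathbf 1_F\big]\le C_p\,\rho(n)^2\,\PP(F)^{1-1/p}.
\end{equation}
Finally, using $(t+u)^2/2\le t^2+u^2$ in the Gaussian integral,
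\begin{equation}\label{lower}
 \PP\{|\eta_j|\ge t\delta\}\ge\PP\{|\zeta_j|\ge t\}\ge e^{-t^2}/\sqrt2,
 \qquad t\ge0 .
\end{equation}

\begin{assumption}\label{ass:x}
Let $x\ne0$, and let one of the following hold for all $n\ge0$:
\begin{itemize}
\item[(a)] $B_{n+1}\le wB_n$, with a constant $w<1$;
\item[(b)] $B_n\le DB_{2n}$ and $V_n\ge c\,q^{-\mu n}$, with constants
$D,c,\mu>0$.
\end{itemize}
\end{assumption}

We call $x$ \emph{self-similar} in case (a). Case (b) covers logarithmic
smoothness, $B_n\asymp(n+1)^{-s}$. Its condition on $V_n$ holds with $\mu=1$ if
$N_*>0$.

In \cite{B1}, following \cite{BK}, it is assumed that either
\begin{equation}\label{B1}
 \sum_j\theta_j^2/\lambda_j^2<\infty
\end{equation}
or, for some $0<\nu<1$, $c_1,c_2>0$ and all small $t$,
\begin{equation}\label{B2}
 c_1t^{2\nu}\le\sum_{\lambda_j\le t}\theta_j^2\le c_2t^{2\nu}.
\end{equation}
The condition of \cite{JM}, which goes back to \cite{KN}, asks for $0<c<1$ and
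$C$ such that for all small $t$
\begin{equation}\label{JM}
 \sum_{\lambda_j\le t}\theta_j^2\le
 C\sum_{\lambda_j\ge ct}\frac{t^2\theta_j^2}{(\lambda_j+t)^2}.
\end{equation}

\begin{lemma}[cf. \cite{BK}]\label{lem:class}
For $x\ne0$, each of \eqref{B1}, \eqref{B2} and \eqref{JM} implies assumption
\ref{ass:x}(a). Moreover \eqref{B2} implies $N_*>0$.
\end{lemma}
\begin{proof}
Under \eqref{B1} the left side of \eqref{JM} is $O(t^2)$, while one nonzero
coefficient makes the right side at least of order $t^2$. Under \eqref{B2}
choose $c$ with $c_2c^{2\nu}\le c_1/2$. The eigenvalues in $(ct,t]$ then carry
at least the fraction $c_1/(2c_2)$ of the left side. This gives \eqref{JM}, and
also $N_*>0$ because that interval contains an eigenvalue.

It remains to start from \eqref{JM}. We have
\begin{equation}\label{first}
 g_{j,n+1}-g_{j,n}=(1-q)\,r_{j,n}\,g_{j,n+1}.
\end{equation}
So for large $n$,
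\[
 B_n^2\le(1+C)\sum_{\lambda_j\ge c\alpha_n}r_{j,n}^2\theta_j^2
 \le C'\|x_{n+1}-x_n\|^2 .
\]
Termwise, $B_{n+1}^2\le B_n^2-\|x_{n+1}-x_n\|^2$. This proves (a) for large $n$.
For the finitely many other indices use $B_{n+1}<B_n$.
\end{proof}

\section{Fast Balancing}\label{sec:fb}

\begin{definition}[Fast Balancing Principle \cite{B1}]
For $k\ge1$ and $\tau>0$ let
\[
 b_k(n)=\max_{n<m\le n+k}\frac{\|x_m^\delta-x_n^\delta\|}{4\rho(m)},\qquad
 n_*=\min\{n\ge0:\ b_k(n)<\tau\}.
\]
\end{definition}

\begin{definition}[Second Order Fast Balancing]
Let $\Delta_n^\delta=(x_{n+1}^\delta-x_n^\delta)-q(x_{n+2}^\delta-x_{n+1}^\delta)$
and
\[
 n_{**}=\min\{n\ge0:\ \|\Delta_n^\delta\|<4\tau\rho(n+2)\}.
\]
\end{definition}

If a rule never stops, its error is taken to be $+\infty$. We write
$\Delta_n=\E\Delta_n^\delta$. Direct computation gives
\begin{align}
 \frac{\|x_m^\delta-x_n^\delta\|^2}{\rho(m)^2}
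 &=(1-q^{m-n})^2\sum_jp_{j,m}\,r_{j,n}^2\,\frac{\eta_j^2}{\delta^2}
 \qquad(m>n),\label{diff}\\
 \langle\Delta_n^\delta,u_j\rangle
 &=(1-q^2)\,g_{j,n+2}\,\langle x_{n+1}^\delta-x_n^\delta,u_j\rangle .
 \label{second}
\end{align}

\begin{remark}
By \eqref{second}, the second difference damps the components with
$\lambda_j\ll\alpha_n$. These are the components that keep successive tests
correlated. Linear combinations of Tikhonov solutions, and functionals with such
additional spectral factors, appear in the deterministic work of H\"amarik,
Palm and Raus \cite{HPR1,HPR2}.
\end{remark}

\begin{lemma}\label{lem:phi}
Under assumption \ref{ass:x} there are $w'<1$, $K$ and $\phi_n>0$, all
independent of $\delta$, such that
\[
 \phi_{n+1}\le w'\phi_n,\qquad
 \phi_n\le\frac{\|\Delta_n\|}{\sqrt{V_{n+2}}}
 \le\frac{\|x_{n+1}-x_n\|}{\sqrt{V_{n+1}}},\qquad
 B_n^2\le K R(\phi_n).
\]
In case (a) one can take $\phi_n=q^2(1-w)^2B_n/\sqrt{V_n}$, $w'=w$ and
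$K=q^{-4}(1-w)^{-4}$.
\end{lemma}
\begin{proof}
By \eqref{second}, $\|\Delta_n\|\le\|x_{n+1}-x_n\|$.

In case (a) consider the probability weights
$m_j=r_{j,n}^2\theta_j^2/B_n^2$. By \eqref{first},
\[
 (1-w)B_n\le\|x_{n+1}-x_n\|=(1-q)B_n\Big(\sum_jm_jg_{j,n+1}^2\Big)^{1/2}.
\]
Hence \eqref{second} and Jensen's inequality give
\[
 \|\Delta_n\|\ge(1-q)^2B_n\Big(\sum_jm_jg_{j,n+1}^4\Big)^{1/2}
 \ge(1-q)^2B_n\sum_jm_jg_{j,n+1}^2\ge(1-w)^2B_n .
\]
The claims now follow from \eqref{mono} and \eqref{Rprop}.

In case (b), one nonzero coefficient gives $\|\Delta_n\|\ge c'q^n$, and
$V_{n+2}\le q^{-2n}V_2$. So we may take $\phi_n=c''q^{2n}$. Choose $i\ge0$ with
$2^i\mu\ge4$ and put $m=2^in$. Then $\phi_n^2V_m\ge c'''>0$ for all $n$, and by
\eqref{Rprop}
\[
 R(\phi_n)\ge\min\{B_m^2,c'''\}\ge\min\{D^{-2i},c'''/B_0^2\}\,B_n^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Early Stopping]\label{lem:early}
Let assumption \ref{ass:x} hold, let $\tau>0$, and let $\hat n$ be $n_*$ or
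$n_{**}$. There are constants $C$ and $H$, depending only on $w'$, $K$ and
$\tau$, such that
\[
 \E\big[B_{\hat n}^2\mathbf 1_{\hat n<\infty}\big]\le CR(\delta),
 \qquad\text{and}\qquad
 \PP\{\hat n\ge n\}\ge\tfrac12\ \text{ whenever }\phi_n\ge H\delta .
\]
\end{lemma}
\begin{proof}
Put $t_n=\phi_n/\delta$ and $H_0=8\tau+2$, and suppose $t_n\ge H_0$. If $n_*=n$,
then by lemma \ref{lem:phi}
\[
 \|e_{n+1}-e_n\|/\rho(n+1)>t_n-4\tau\ge1+t_n/2 .
\]
If $n_{**}=n$, the same holds for $\|\Delta_n^\delta-\Delta_n\|/\rho(n+2)$. Both
variables have second moment at most $1$. So \eqref{conc} with $S=W=1$ gives
$\PP\{\hat n=n\}\le e^{-t_n^2/8}$. Since $t_{n+1}\le w't_n$, summing these bounds
proves the second claim.

By \eqref{Rprop}, $B_n^2\le K\max\{1,t_n^2\}R(\delta)$. Therefore
\[
 \E\big[B_{\hat n}^2\mathbf 1_{\hat n<\infty}\big]\le KR(\delta)
 \Big(H_0^2+\sum_{n:\,t_n\ge H_0}t_n^2e^{-t_n^2/8}\Big).
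\]
As $t^2e^{-t^2/8}\le C/t$, the sum is dominated by a geometric series.
\end{proof}

\section{Stochastic Oracle Inequality}\label{sec:stoch}

We now control late stopping. Put $Q=q^k$, $\ell=\log(1/q)$ and $h=k\ell$, so
that $\tau_0=(1-Q)\sqrt{1+h}$. The signal part and the noise part of the
balancing functional are
\[
 \psi_n=\max_{n<m\le n+k}\frac{\|x_m-x_n\|}{\sqrt{V_m}},\qquad
 Z_n=\max_{n<m\le n+k}\frac{\|e_m-e_n\|}{\rho(m)} .
\]
The triangle inequality and \eqref{diff}, applied to pure noise, give
\begin{equation}\label{Z}
 \big|4b_k(n)-\psi_n/\delta\big|\le Z_n,\qquad
 Z_n^2\le(1-Q)^2\sum_ja_{j,n}\zeta_j^2,
\end{equation}
where $a_{j,n}=r_{j,n}^2\max_{n<m\le n+k}p_{j,m}$. Let $a_n=\sup_ja_{j,n}$.
From the formulas for $p_{j,m}$ and from \eqref{mono},
\begin{equation}\label{abound}
 a_{j,n}\le\min\Big\{r_{j,n}^2,\ \frac{\lambda_j}{U_{n+k}},\
 \frac1{4QN_n}\Big\}.
\end{equation}

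The next lemma holds for every operator. It says that one noise coordinate has
bounded total influence on the tests, provided that they are weighted by the
decrease of $\log U_n$.

\begin{lemma}\label{lem:weights}
Let $\omega_n=\log(U_{n+k}/U_{n+k+1})$. Then, for all $n$ and all $j$
respectively,
\[
 \sum_ja_{j,n}\le M:=1+\frac h2,\qquad
 \sum_n\omega_na_{j,n}\le W:=3+\frac{9h}2 .
\]
\end{lemma}
\begin{proof}
Define $p_j(s)$ and $r_j(s)$ as above with $\alpha=\alpha_ne^{-s}$,
$0\le s\le h$. Then $p_j'=2p_j(r_j-\bar r)$, where $\bar r=\sum_jp_jr_j$. Since
$(r_j-\bar r)_+\le r_j(1-\bar r)$, we get
$\sum_j(p_j')_+\le2\bar r(1-\bar r)\le1/2$. Integration gives
$\sum_j\max_sp_j(s)\le1+h/2$, which proves the first bound.

For the second, extend all definitions to $n\in\mathbb Z$. Fix $j$, and let
$n'$ be the largest integer with $\alpha_{n'}\ge\lambda_j$. Then
$U_{n'+k}\ge Q^2\lambda_jr_{j,n'}^2\ge Q^2\lambda_j/4$. By \eqref{abound},
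\begin{align*}
 \sum_{n<n'}\omega_na_{j,n}
 &\le\sum_{n<n'}\int_{U_{n+k+1}}^{U_{n+k}}
 \min\Big\{1,\frac{\lambda_j}u\Big\}\frac{du}u\\
 &\le\int_{Q^2\lambda_j/4}^\infty\min\Big\{1,\frac{\lambda_j}u\Big\}\frac{du}u
 =1+2h+\log4 .
\end{align*}
For $n\ge n'$ we use $\omega_n\le2\ell$, $a_{j,n}\le r_{j,n}^2$ and
$r_{j,n'+1+i}\le(1+e^{i\ell})^{-1}$ for $i\ge0$. This gives
\[
 \sum_{n\ge n'}\omega_na_{j,n}\le2\ell+\frac\ell2
 +2\int_0^\infty\frac{ds}{(1+e^s)^2}=\frac{5\ell}2+\log4-1 .
\]
The total is $2h+5\ell/2+\log16\le W$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $x$ be arbitrary, $\tau\ge\tau_0$, and $\bar n$ as in lemma \ref{lem:bar}.
For $n\ge\bar n$,
\[
 \PP\{n_*>n\}\le\min\Big\{\Big(\frac{U_n}{Q^2U_{\bar n}}\Big)^{13/12},\
 e^{-15QN_n},\ e^{-15\tau^2/(4a_n)}\Big\}.
\]
\end{lemma}
\begin{proof}
For $i\ge\bar n$ we have $\psi_i/\delta\le B_i/\rho(i)\le\tau/8$. By \eqref{Z},
the event $n_*>n$ therefore implies
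\begin{equation}\label{fail}
 \sum_ja_{j,i}\zeta_j^2\ge\kappa^2\quad(\bar n\le i\le n),\qquad
 \kappa:=\frac{31\,\tau}{8(1-Q)} .
\end{equation}
Note that $\kappa^2\ge15\tau^2$ and $\kappa^2\ge15(1+h)$. The elementary
inequality $(\kappa-\sqrt M)^2\ge\frac34\kappa^2-3M$ then gives
\begin{equation}\label{kappa}
 (\kappa-\sqrt M)^2\ge\frac{\kappa^2}2,\qquad
 (\kappa-\sqrt M)^2\ge\frac{33+39h}4\ge\frac{13}{12}\cdot2W .
\end{equation}
Applying \eqref{conc} to the single inequality $i=n$ in \eqref{fail} yields
$\PP\{n_*>n\}\le e^{-\kappa^2/(4a_n)}$. With \eqref{abound}, this proves the
second and third bounds.

For the first, multiply \eqref{fail} by $\omega_i$ and sum over $i$. With
\[
 c_j=\sum_{i=\bar n}^n\omega_ia_{j,i},\qquad
 \Omega=\sum_{i=\bar n}^n\omega_i=\log\frac{U_{\bar n+k}}{U_{n+k+1}}
 \ge\log\frac{Q^2U_{\bar n}}{U_n},
\]
we obtain $\sum_jc_j\zeta_j^2\ge\kappa^2\Omega$. Lemma \ref{lem:weights} gives
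$\sum_jc_j\le M\Omega$ and $c_j\le W$. By \eqref{conc} and \eqref{kappa} the
probability is at most $e^{-13\Omega/12}$.
\end{proof}

\begin{lemma}[Late Stopping]\label{lem:late}
Let $x$ be arbitrary and $\tau\ge\tau_0$. Then $n_*<\infty$ almost surely, and
with $C=C(q,k)$
\[
 \E\|e_{n_*}\|^2\le C\Big(1+N_{\bar n}^{-2}\,
 e^{-\tau^2/(30a_{\bar n})}\Big)R(\delta).
\]
\end{lemma}
\begin{proof}
Put $\bar V=\max\{V_{\bar n},1/U_{\bar n}\}
=V_{\bar n}\max\{1,N_{\bar n}^{-2}\}$. For $l\ge0$ let $n_l$ be the first
$n\ge\bar n$ with $V_n\ge2^l\bar V$. Then $V_{n_l}\le q^{-2}2^l\bar V$.

Since $V_n=N_n^2/U_n$, we have $U_{n_l}/U_{\bar n}\le2^{-l}N_{n_l}^2$. Take the
geometric mean of the first two bounds of lemma \ref{lem:tail} with exponents
$25/26$ and $1/26$. This gives
\[
 \PP\{n_*>n_l\}\le2^{-25l/24}\sup_{N>0}(N/Q)^{25/12}e^{-15QN/26}
 \le C\,2^{-25l/24}.
\]
In particular $n_*$ is almost surely finite. As $\|e_n\|$ is monotone,
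\[
 \|e_{n_*}\|^2\le\|e_{\bar n}\|^2+\|e_{n_0}\|^2\mathbf 1_{n_*>\bar n}
 +\sum_{l\ge0}\|e_{n_{l+1}}\|^2\mathbf 1_{n_*>n_l}.
\]
Let $P=\PP\{n_*>\bar n\}$. We use \eqref{hoelder} with $p=50$, together with
\[
 \PP\{n_*>n_l\}^{49/50}\le P^{1/100}\,\PP\{n_*>n_l\}^{97/100}
 \le CP^{1/100}\,2^{-97l/96}.
\]
It follows that
\[
 \E\|e_{n_*}\|^2\le\rho(\bar n)^2+C\delta^2\bar V P^{1/100}
 \Big(1+\sum_{l\ge0}2^{-l/96}\Big).
\]
The third bound of lemma \ref{lem:tail} gives
$P^{1/100}\le e^{-\tau^2/(30a_{\bar n})}$. Lemma \ref{lem:bar} completes the
proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let assumption \ref{ass:x} hold and let $N_*>0$. For all $q\in(0,1)$, $k\ge1$
and $\tau\ge\tau_0$, the index $n_*$ satisfies the oracle inequality
\eqref{oracle}. In case (a) the constant depends only on $q,k,\tau,w$ and $N_*$.
In particular, condition \eqref{B2} alone implies \eqref{oracle}.
\end{theorem}
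\begin{proof}
We have $\|x_{n_*}^\delta-x\|^2\le2B_{n_*}^2+2\|e_{n_*}\|^2$. Apply lemmas
\ref{lem:early} and \ref{lem:late}. The last claim follows from lemma
\ref{lem:class}.
\end{proof}

\begin{remark}
The function $\tau_0$ is decreasing in $Q$, and $\tau_0<0.97$ at $Q=1/3$. The
threshold involves neither the operator nor the solution nor $\delta$, and no
upper bound on $n$ is needed. Exponentially ill-posed problems,
$\sigma_j=e^{-\gamma j}$, are covered for every $\gamma>0$.
\end{remark}

\section{Necessary Conditions}\label{sec:sharp}

We examine in turn the threshold, the operator and the solution.

\begin{theorem}\label{thm:tau}
For all $q_0$, $q$ and $k$ there is an operator with geometric singular values
such that $\E\|x_{n_*}^\delta-x\|^2=\infty$ for all $x$, all $\delta>0$ and all
$0<\tau\le\tau_0/200$.
\end{theorem}
\begin{proof}
Take $\lambda_j=q_0e^{-\gamma j}$. We choose $\gamma$, and assign to each $n$
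indices $m\in(n,n+k]$ and $j=j(n)\ge1$, as follows.
\begin{itemize}
\item If $h\le2$, let $\gamma=1$, $m=n+k$ and $j=\lceil\ell m\rceil$.
\item If $h>2$, let $k'=\lceil k/2\rceil$ and $\gamma=k'\ell$. Let $m=jk'$ be
the largest multiple of $k'$ not exceeding $n+k$.
\end{itemize}
In both cases $\gamma\ge\max\{1,(1+h)/3\}$, and
\[
 m-n\ge k/2,\qquad \alpha_m/e\le\lambda_j\le\alpha_m,\qquad
 j\le\ell(n+k)/\gamma+1 .
\]
Moreover $N_m\le\sum_ie^{-|\log(\lambda_i/\alpha_m)|}\le2/(1-e^{-1})$. Hence
$p_{j,m}\ge e(1+e)^{-2}/N_m>1/25$. Also $r_{j,n}\ge1/2$ and
$1-q^{m-n}\ge(1-Q)/2$. By \eqref{diff},
\[
 b_k(n)\ge(1-Q)|\eta_{j(n)}|/(80\,\delta).
\]

Let $F_J$ be the event that $|\eta_j|\ge\delta\sqrt{\gamma/2}$ for all $j\le J$.
On $F_J$ we have $b_k(n)\ge\tau_0/(80\sqrt6)>\tau$ whenever $j(n)\le J$. So
either the rule never stops, or $\alpha_{n_*}\le Q^{-1}e^\gamma\lambda_J$. In
the second case the $J$th coefficient gives
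$\|x_{n_*}^\delta\|^2\ge c\,\delta^2e^{\gamma J}$, with $c$ independent of $J$.
By \eqref{lower}, $\PP(F_J)\ge(e^{-\gamma/2}/\sqrt2)^J$. Since
$e^{\gamma/2}>\sqrt2$, letting $J\to\infty$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:op}
Let $\Gamma=\Gamma(A)$ be given by \eqref{Gamma}, and fix $q_0$, $q$ and $k$.
\begin{itemize}
\item[(i)] If $\Gamma<\infty$ and
$\tau\ge\max\{\tau_0,\,11\,Q^{-1}\sqrt{\Gamma_+}\}$, then $n_*$ satisfies
\eqref{oracle} for every $x$ as in assumption \ref{ass:x}.
\item[(ii)] If $\Gamma=\infty$, then for every $\tau>0$ and every self-similar
$x$,
\[
 \limsup_{\delta\to0}\ \E\|x_{n_*}^\delta-x\|^2/R(\delta)=\infty .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Write
\[
 S_J=\sum_{j\le J}\lambda_j^{-1},\qquad T_J=\sum_{j>J}\lambda_j,\qquad
 d_J=\frac{T_J}{\lambda_{J+1}}\ge1,\qquad L_J=\log\frac1{\lambda_{J+1}S_J},
\]
so that $\Gamma=\sup_JL_J/d_J$.

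(i) By lemmas \ref{lem:early} and \ref{lem:late} it suffices to bound
$N_n^{-2}e^{-\tau^2/(30a_n)}$ uniformly in $n$. For all but finitely many $n$
there is $J\ge1$ with $\lambda_{J+1}<\alpha_n\le\lambda_J$. Then
\[
 N_n\ge\tfrac14(\alpha_nS_J+T_J/\alpha_n)\ge\tfrac12\sqrt{S_JT_J},\qquad
 U_n\ge T_J/4 .
\]
In particular $N_n^{-2}\le4e^{L_J}\le4e^{\Gamma d_J}$. By \eqref{abound},
\[
 a_{j,n}\le(\alpha_nS_J)^2\le16N_n^2\quad(j\le J),\qquad
 a_{j,n}\le\frac{\lambda_{J+1}}{Q^2U_n}\le\frac4{Q^2d_J}\quad(j>J).
\]
Therefore
\[
 N_n^{-2}e^{-\tau^2/(30a_n)}\le N_n^{-2}e^{-\tau^2/(480N_n^2)}
 +4e^{(\Gamma-\tau^2Q^2/120)d_J}\le480\,\tau^{-2}+4 .
\]

(ii) Let $J\to\infty$ along a sequence with $L_J/d_J\to\infty$. Constants below
do not depend on $J$, and $J$ is taken large. Put $\lambda=\lambda_{J+1}$ and
$\beta=\sqrt{T_J/S_J}$. Then $\beta\to0$, and
\[
 \lambda/\beta\le\sqrt{S_JT_J}=\sqrt{d_Je^{-L_J}}\to0 .
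\]
Let $n'$ be the first index with $\alpha_{n'}\le\beta$, so that
$\lambda\le q\beta<\alpha_{n'}$. Since $V_n\le S_J+T_J/\alpha_n^2$ for all $n$,
\begin{equation}\label{Vgap}
 V_n\le2T_J/\alpha_n^2\quad(n\ge n'),\qquad V_{n'}\le2q^{-2}S_J .
\end{equation}
Choose $\delta=\phi_{n'}/H$, with $\phi_n$ as in case (a) of lemma \ref{lem:phi}
and $H$ as in lemma \ref{lem:early}. Then $\delta\to0$ and
$\PP\{n_*\ge n'\}\ge1/2$. Moreover $B_{n'}$ is a fixed multiple of $\rho(n')$,
so
\begin{equation}\label{Rgap}
 R(\delta)\le B_{n'}^2+\rho(n')^2\le C\delta^2S_J=Ce^{-L_J}\delta^2/\lambda .
\end{equation}

Let $n\ge n'$ with $\alpha_n\ge\lambda$. Then $r_{J+1,n}\ge1/2$, and
\eqref{Vgap} gives $p_{J+1,n+1}\ge q^2/(8d_J)$. By \eqref{diff},
\[
 16\,b_k(n)^2\ge\frac{q^2(1-q)^2}{32\,d_J}\cdot\frac{\eta_{J+1}^2}{\delta^2}.
\]
Put $C_1=1+512\tau^2q^{-2}(1-q)^{-2}$ and
$F=\{\eta_{J+1}^2\ge C_1d_J\delta^2\}$. On $F$ the rule stops at none of these
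indices.

Hence on $F\cap\{n_*\ge n'\}$ either the rule never stops, or
$\alpha_{n_*}<\lambda$. In the second case
$|\langle x_{n_*}^\delta,u_{J+1}\rangle|\ge\delta/(2\sqrt\lambda)$. On the other
hand $|\theta_{J+1}|\le2B_{n'}=o(\delta/\sqrt\lambda)$ by \eqref{Rgap}. So on
this event the error is at least $\delta/(4\sqrt\lambda)$.

By \eqref{diff}, every $b_k(n)$ is non-decreasing in $|\eta_{J+1}|$. Given the
other coordinates, the events $F$ and $\{n_*\ge n'\}$ are thus nested, and $F$
is independent of those coordinates. With \eqref{lower} we obtain
\[
 \PP\big(F\cap\{n_*\ge n'\}\big)\ge\PP(F)\,\PP\{n_*\ge n'\}
 \ge e^{-C_1d_J}/(2\sqrt2).
\]
Comparison with \eqref{Rgap} gives
$\E\|x_{n_*}^\delta-x\|^2/R(\delta)\ge c\,e^{L_J-C_1d_J}\to\infty$.
\end{proof}

\begin{remark}\label{rem:heat}
For the backward heat equation, $\lambda_j=e^{-j^2}$, we have $d_J\to1$ and
$L_J=2J+1+o(1)$. Thus $\Gamma=\infty$, and no fixed threshold works even for
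$x=u_1$. This solution satisfies \eqref{B1}. So the decorrelation assumption of
\cite{B1} can be deleted under \eqref{B2}, while under \eqref{B1} it has to be
replaced by \eqref{Gamma}.
\end{remark}

We turn to the solution. For $x\ne0$ define
\[
 K(x)=\sup_{n\ge0}\frac{B_n^2}{R(\psi_n)},\qquad
 \mathcal C(x)=\sup_{\delta>0}\frac{\E\|x_{n_*}^\delta-x\|^2}{R(\delta)} .
\]
The quantity $K(x)$ is deterministic. It compares the bias at level $n$ with the
oracle risk at the noise level $\psi_n$, which is roughly the level at which the
$n$th test ceases to see the signal.

\begin{theorem}\label{thm:sol}
Let $x\ne0$ and $\tau\ge\tau_0$. For every operator,
$K(x)\le C(1+\mathcal C(x))$ with $C=C(q,k)$. If in addition
$N_n\ge c_0\log(n+2)$ for some $c_0>0$ and all $n$, then
$\mathcal C(x)\le C'(1+K(x))$ with $C'=C'(q,k,\tau,c_0)$. For such operators
\eqref{oracle} therefore holds if and only if $K(x)<\infty$.
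\end{theorem}
\begin{proof}
Fix $n$ and take $\delta=\psi_n/\tau_0$. By \eqref{Rprop},
$R(\delta)\le CR(\psi_n)$. If $B_n<4\rho(n)$, then \eqref{Rprop} also gives
$B_n^2\le16R(\delta)$.

Suppose instead that $B_n\ge4\rho(n)$. By \eqref{Z} and lemma
\ref{lem:weights}, $\E Z_n^2\le\tau_0^2$. So with probability at least
$1-1/9-1/4>1/2$ we have both $Z_n<3\tau_0$ and $\|e_n\|\le2\rho(n)$. On this
event $b_k(n)<\tau$, hence $n_*\le n$, and
\[
 \|x_{n_*}^\delta-x\|\ge B_{n_*}-\|e_{n_*}\|\ge B_n-\|e_n\|\ge B_n/2 .
\]
Thus $B_n^2\le8\,\mathcal C(x)R(\delta)$. The two cases prove the first claim.

For the second, let $Z^*=\sup_nZ_n$. By \eqref{Z}, \eqref{abound} and
\eqref{conc},
\[
 \PP\{Z_n\ge\sqrt M+t\}\le(n+2)^{-2Qc_0t^2}.
\]
Summing over $n$ and integrating over large $t$ gives
$\E(Z^*)^2\le C(q,k,c_0)$. At the stopping index
$\psi_{n_*}\le(4\tau+Z^*)\delta$, so by \eqref{Rprop}
\[
 B_{n_*}^2\le K(x)R(\psi_{n_*})\le K(x)\big(1+(4\tau+Z^*)^2\big)R(\delta).
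\]
Take expectations and use lemma \ref{lem:late} with $N_*\ge c_0\log2$.
\end{proof}

\begin{remark}
The condition on $N_n$ holds for $\lambda_j\asymp j^{-s}$ with $s>1$, and for
$\lambda_j\asymp\exp(-j^s)$ with $0<s<1$. In these cases the number of
eigenvalues within a suitable fixed factor of $\alpha_n$ grows at least like a
power of $n$.
\end{remark}

\section{Second Order Fast Balancing}\label{sec:second}

The obstruction of theorem \ref{thm:op} disappears for $n_{**}$. This rule needs
the solutions up to index $n_{**}+2$ and no other solves. In this section
$\tau_0$ and $\bar n$ are taken with $k=1$.

\begin{theorem}\label{thm:second}
Let $A$ be any injective Hilbert--Schmidt operator, and let
$\tau\ge(1-q)\sqrt{1+\log(1/q)}$. For all $x$, all $\delta>0$ and all integers
$L\ge1$,
\begin{equation}\label{decor}
 \PP\{n_{**}\ge\bar n+L\}\le\exp\Big(-\frac{3L\tau^2}{(1-q)^2}\Big).
\end{equation}
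Under assumption \ref{ass:x}, $n_{**}$ satisfies the oracle inequality
\eqref{oracle}. In case (a) the constant depends only on $q$, $\tau$ and $w$.
\end{theorem}
\begin{proof}
By \eqref{second},
\[
 \frac{\|\Delta_n^\delta-\Delta_n\|^2}{\rho(n+2)^2}
 =\sum_j\tilde a_{j,n}\zeta_j^2,\qquad
 \tilde a_{j,n}=(1-q^2)^2\,p_{j,n+2}\,(g_{j,n+1}-g_{j,n})^2 .
\]
The increments $g_{j,n+1}-g_{j,n}$ lie in $[0,1-q]$ by \eqref{first}, and their
sum over $n$ is at most $1$. Hence
\[
 \sum_j\tilde a_{j,n}\le(1-q)^2,\qquad
 \sum_n\tilde a_{j,n}\le(1-q^2)^2(1-q)\le\tfrac{32}{27}(1-q)^2 .
\]
For $n\ge\bar n$ we have $\|\Delta_n\|\le B_n\le\tau\rho(n+2)/8$. So
$n_{**}\ge\bar n+L$ implies
\[
 \sum_j\Big(\sum_{n=\bar n}^{\bar n+L-1}\tilde a_{j,n}\Big)\zeta_j^2
 \ge L\Big(\frac{31\tau}8\Big)^2 .
\]
Since $\tau\ge1-q$, we may apply \eqref{conc} with $S=L(1-q)^2$,
$W=\frac{32}{27}(1-q)^2$ and $t=23\tau\sqrt L/8$. As
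$(23/8)^2\cdot27/64>3$, this proves \eqref{decor}.

The right side of \eqref{decor} is at most $e^{-3L}q^{3L}$. So $n_{**}$ is
almost surely finite. By \eqref{mono} and \eqref{hoelder} with $p=3$,
\[
 \E\|e_{n_{**}}\|^2\le\rho(\bar n)^2\Big(1+C\sum_{L\ge1}q^{-2L}
 \big(e^{-3L}q^{3L}\big)^{2/3}\Big)\le C'\rho(\bar n)^2 .
\]
Lemmas \ref{lem:bar} and \ref{lem:early} finish the proof.
\end{proof}

\begin{remark}
For $\lambda_j=e^{-j^2}$ the theorem covers all self-similar solutions, in
contrast to remark \ref{rem:heat}. It also covers the Sobolev type solutions
$\theta_j=j^{-s}$ with $s>1/2$. Indeed, here $V_n\ge c\,\alpha_n^{-1/2}$ and
$B_n^2\asymp(n+1)^{1/2-s}$, so assumption \ref{ass:x}(b) holds.
\end{remark}

\begin{remark}[Colored Noise]
Let $A$ be compact and injective, and let
$\eta_j=\sigma_j\theta_j+\delta s_j\zeta_j$ with
$0<\sum_js_j^2\lambda_j<\infty$. Insert the factor $s_j^2$ into the definitions
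of $V_n$ and $p_{j,n}$, and read the minimum in $R$ as an infimum. Theorem
\ref{thm:second} then holds with the same proof. That proof and the lemmas it
cites use the noise only through \eqref{conc}, the identity $\sum_jp_{j,n}=1$
and the bounds $V_n\le V_{n+1}\le q^{-2}V_n$.
\end{remark}

\section{Conclusion}

For self-similar solutions, fast balancing with a fixed threshold attains the
oracle risk exactly for the operators with $\Gamma(A)<\infty$. When successive
singular values have bounded ratios, the threshold \eqref{tau0} suffices. The
second order rule costs one more step of look-ahead and needs no condition on
the spectrum for these solutions.

Some limits remain.
\begin{itemize}
\item The analysis is confined to Tikhonov regularization and Gaussian noise,
and the noise behavior $\rho$ must be known.
\item For operators that violate $N_n\ge c_0\log(n+2)$, we know that
$K(x)<\infty$ is necessary for $n_*$, and that assumption \ref{ass:x} is
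sufficient under the hypotheses of theorem \ref{thm:op}(i). We have not
determined the exact class of solutions in this case.
\item Our bounds restrict the solution. They complement the bounds of
\cite{G,LW} for arbitrary solutions, which require the whole regularization
path.
\end{itemize}

\end{document}
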